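# Maximum likelihood of evolutionary trees: hardness on data generated by a tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Finding the maximum likelihood (ML) tree is NP-hard, but the sequences in the hardness proofs are built by hand. Chor and Tuller asked whether ML remains hard when the sequences really evolve on a tree.

**Results:** Under established average-case conjectures, we show that it does, even when the generating tree obeys a molecular clock and is known to the algorithm. (1) When the number of sites is proportional to the number $n$ of taxa, log-likelihood cannot be approximated within some constant factor $1+\varepsilon$. (2) For every sufficiently large polynomial sequence length, there is a tree on whose data no efficient algorithm comes within $\varepsilon n\log n$ of the maximum log-likelihood. This order is optimal. Both results assume only that maximum independent set has no approximation scheme on sparse random graphs. (3) Under the planted clique conjecture, no exact algorithm runs in polynomial time on typical data from a star with edges of constant length.

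## 1 INTRODUCTION

Likelihood methods in phylogenetics rest on the premise that the observed sequences evolved on a tree. The running time that matters for these methods is therefore their running time on data of that kind.

In the worst case, ML is NP-hard (Chor and Tuller, 2005a; Roch, 2006). Chor and Tuller (2005b) showed that it stays hard under a molecular clock, and that log-likelihood is hard to approximate within a constant factor. Even fitting the edge lengths of a given tree is hard (Foroughmand-Araabi and Goliaei, 2026). None of these proofs uses samples from the model. Chor and Tuller (2005b) pointed this out, asked where the intractability comes from, and suggested that it might persist on data induced by a tree.

Later work pointed the other way. Roch and Sly (2017) considered binary trees whose edge lengths lie on a grid between two positive constants. They proved that ML over this class returns the true tree from polynomially many sites, and can therefore be computed efficiently. With no assumption on edge lengths, the distribution of a two-state tree can still be learned in polynomial time (Cryan *et al.*, 2001; Choo *et al.*, 2022). The hardness of learning shown by Mossel and Roch (2006) needs more states and singular transition matrices.

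We show that ML can be hard when there is nothing left to learn. Our generating tree is a star with equal edges, the simplest model of a rapid radiation. The ML tree resolves the star so as to explain chance coincidences among independent mutations. Choosing which coincidences to explain turns out to be a hard problem on a random graph.

First, we consider sequences with a bounded average number of mutations per taxon. We prove that log-likelihood cannot be approximated within a factor $1+\varepsilon$, with or without a clock. Thus both hardness theorems of Chor and Tuller (2005b) have counterparts on data generated by the model. The reason is that the edge strings of their vertex cover reduction arise spontaneously in such data.

Second, we show that no polynomial sequence length makes ML easy for all trees. For long sequences from suitable stars, we determine the leading term of the advantage of the ML tree over the true tree. It is governed by the largest matching in a hypergraph formed by $O(n)$ exceptional sites. This gives hardness within $\varepsilon n\log n$, whereas the true tree is within $O(n\log n)$ of the optimum.

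These two results apply to all efficient algorithms, including heuristics that return only a topology. Our third result covers edges of constant length, and applies to algorithms whose answers carry a guarantee, such as branch and bound.

All three results rest on average-case conjectures. Our inputs come from fixed, efficiently samplable distributions, so deriving their hardness from $P\ne NP$ would settle a major open problem in complexity theory.

## 2 MODEL, DEFINITIONS AND NOTATIONS

We use the two-state symmetric model. Logarithms are natural, and *whp* means with probability tending to 1.

DEFINITION 2.1. [*Weighted trees*] *A weighted tree $W=(T,q)$ is a tree $T$ with leaf set $[n]$, called the topology, together with probabilities $q_e\in[0,1/2]$ on its edges. At each of $k$ independent sites, one vertex receives a uniform bit, and the bit flips across each edge $e$ independently with probability $q_e$. The tree is clock-like if it can be rooted so that $\prod(1-2q_e)$ is the same along all paths from the root to a leaf.*

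Vertices of degree two can be suppressed, and vertices of high degree can be resolved with edges of probability 0. Neither operation changes the distribution. We write $\mathrm{Star}(n,p)$ for the star whose $n$ edges all have probability $p$.

DEFINITION 2.2. [*Patterns*] *A pattern is a subset of $[n]$, taken up to complement. The pattern of a site is the set of taxa in state 1. Patterns form a group under symmetric difference, written $+$. The split $X_e$ of an edge is the set of leaves on one side of it.*

The pattern of a site is the sum of the splits of the edges that flip. Let $P_W$ be its distribution. If pattern $X$ occurs $c_X$ times, the log-likelihood is
$$\ell(W)=-k\log 2+\sum_X c_X\log P_W(X).$$
Put $\ell(T)=\max_q\ell(T,q)$. Let $\ell_{ML}$ be the maximum over all weighted trees, and $\ell_{MC}\le\ell_{ML}$ the supremum over clock-like ones. In Sections 3.1 and 3.2 an algorithm may output any topology and only has to compete with $\ell_{MC}$. The results therefore cover ML both with and without a clock.

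Let $G(m,p)$ be the Erdős–Rényi graph, and $\alpha(G)$ the independence number. *Bounded away from zero* means at least a fixed positive constant for all large inputs.

CONJECTURE A. *There are constants $d,\delta>0$ such that no randomized polynomial-time algorithm finds an independent set of size at least $\alpha(G)-\delta m$ in $G\sim G(m,d/m)$ with probability bounded away from zero.*

This is a weak form of a well-known conjecture, the sparse version of a problem of Karp (1976). For large $d$, $\alpha(G)$ is about $2m(\log d)/d$ (Frieze, 1990), and the usual conjecture is that efficient algorithms reach only half of this. That barrier is proved for local algorithms (Gamarnik and Sudan, 2017; Rahman and Virág, 2017) and for low-degree algorithms (Wein, 2022; Huang and Sellke, 2025).

CONJECTURE B. [*Planted clique; see Brennan et al. (2018)*] *Fix $p\in(0,1/2]$. No randomized polynomial-time test has advantage bounded away from zero in distinguishing $G(m,p)$ from $G(m,p)$ with a clique added on $\lceil m^{0.49}\rceil$ random vertices.*

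Our reductions sample real probabilities to polynomially many bits. We ignore the resulting $o(1)$ error in total variation. The next lemma adjusts the size of a random graph.

LEMMA 2.3. *Let $G\sim G(m,d/m)$, and let the integers $m'=m+o(m)$ and $r=dm/2+o(m)$ be independent of $G$. From $G$ one can efficiently produce $r$ independent uniform 2-subsets of $[m']$ that whp form a graph differing from $G$ in $o(m)$ vertices and edges.*

PROOF. Delete vertices, or add fresh ones, to obtain $G'\sim G(m',d/m)$. List the edges of $G'$ in random order, followed by its non-edges in random order. This is a uniform ordering of all pairs. Draw $r$ independent uniform pairs, and replace their distinct values, in order of appearance, by the first entries of the list. This preserves their distribution. Whp the number of distinct values and the number of edges of $G'$ are both $dm/2+o(m)$, and $G'$ differs from $G$ in $o(m)$ edges. ∎

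## 3 RESULTS

### 3.1 Short sequences

Fix $\theta,\Delta>0$, and generate $k$ sites from $\mathrm{Star}(n,\theta/k)$, where $n=\lceil\Delta k\rceil$. Complementing a site does not affect likelihood, so we take the central sequence to be all zero. Let $A_i\subseteq[k]$ be the set of sites at which taxon $i$ has state 1.

For $Y\subseteq[n]$, a *cover* of $Y$ is a set of sites meeting every nonempty $A_i$ with $i\in Y$. Let $\tau(Y)$ be the smallest size of a cover, and put
$$N(Y)=\sum_{i\in Y,\ A_i\neq\emptyset}(|A_i|-1).$$
We write $\tau$ and $N$ when $Y=[n]$. Note that $N(Y)+\tau(Y)\le\sum_{i\in Y}|A_i|$.

A smallest cover gives a tree of depth two, as in Chor and Tuller (2005b). Label the root $\emptyset$, and give it a child labelled $\{x\}$ for each site $x$ of the cover. Hang each taxon with $A_i\neq\emptyset$ below a child whose site lies in $A_i$, and the other taxa below a child labelled $\emptyset$. Give all edges probability $1/k$. This tree is clock-like, and the labelling has probability at least $2^{-k}k^{-(N+\tau)}(1-1/k)^{2nk}$. Hence
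$$|\ell_{MC}|\le (N+\tau)\log k+O(k).\tag{1}$$

For the converse we extend the relation between parsimony and vertex cover (Day *et al.*, 1986) to sets of any size. The *length* of a tree whose vertices are labelled by sets is the sum of the Hamming distances across its edges. The *incidence graph* of $Y$ joins each $i\in Y$ to the sites of $A_i$.

LEMMA 3.1. *Let $(A_i)_{i\in Y}$ be any family of sets whose incidence graph is a forest. A tree whose labels include $\emptyset$ and all the $A_i$ has length at least $N(Y)+\tau(Y)$.*

PROOF. Discard empty sets and use induction on $|Y|$. The case $|Y|\le1$ is clear. Without increasing its length, make the tree binary, with one leaf for $\emptyset$ and one for each $i\in Y$. Root it at $\emptyset$, and take sibling leaves $i,j$. Relabel their parent by the sitewise majority $B$ of its three neighbours. This does not increase the length, and
$$A_i\cap A_j\subseteq B\subseteq A_i\cup A_j.$$
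Removing the two leaves saves $|A_i\triangle A_j|$. Since the incidence graph is a forest, $|A_i\cap A_j|\le 1$.

If the sets are disjoint, delete both from the family. This lowers $N+\tau$ by at most $|A_i|+|A_j|$, and induction applies.

If $A_i\cap A_j=\{x\}$, replace both by $B$, obtaining a family $Y'$. Its incidence graph is a forest: any two sites of $B$ were joined by a path whose edges all meet $i$ or $j$, so no path avoiding $i$ and $j$ joins them. Also,
$$N(Y)=N(Y')-(|B|-1)+|A_i\triangle A_j|.$$
If $B=\{x\}$, every cover of $Y'$ covers $Y$. Otherwise it does so after adding $x$. In both cases $\tau(Y)\le\tau(Y')+|B|-1$, and induction applies. ∎

The next proof cuts a tree into small pieces, following Chor and Tuller (2005a). On each piece likelihood is close to parsimony, as in Tuffley and Steel (1997).

LEMMA 3.2. *For each $\eta>0$ there is a polynomial-time algorithm that, given the sets $A_i$ and a topology $T$, finds a cover $Z$ of $[n]$. Whp, for all $T$ simultaneously,*
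$$|\ell(T)|\ge(N+|Z|-\eta k)\log k.$$

PROOF. Fix an integer $K\geq 2$ with $K>4\theta\Delta/\eta$. Whp $\sum_i|A_i|\le2\theta n$ and $\max_i|A_i|\le\log k$. The expected number of cycles of length at most $4K$ in the incidence graph is $O(1)$, so whp there are at most $\log k$ of them.

Make $T$ a rooted binary tree. Repeatedly detach a lowest subtree containing at least $K$ of the remaining taxa. This gives disjoint connected pieces whose taxon sets $Y_j$ partition $[n]$. Each has fewer than $2K$ taxa, and all but the last have at least $K$. Let $Z$ be the union of smallest covers of the $Y_j$, found by exhaustive search.

Let $t_j$ be the parsimony length of $Y_j$ on its piece. Then $t_j\le\sum_{i\in Y_j}|A_i|\le2K\log k$. Fix any edge probabilities on $T$. The patterns on different sets $Y_j$ depend on disjoint sets of edges. Hence the likelihood is at most $\prod_jL_j$, where $L_j$ is the probability of the patterns observed on $Y_j$.

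Suppose $t_j>0$. After pruning and suppression, the piece has fewer than $4K$ edges. Let $q$ be the largest of their probabilities. Two leaves separated by that edge differ with probability at least $q$, so the constant pattern has probability at most $1-q$. A pattern needing $t\ge1$ changes has probability at most $(2^{4K}q)^t$. At least $k/2$ sites are constant on $Y_j$, so
$$L_j\le(2^{4K}q)^{t_j}e^{-qk/2}\le(2^{4K+1}t_j/k)^{t_j}.$$
It follows that
$$|\ell(T)|\ge\Big(\sum_jt_j\Big)\log k-O(k\log\log k).$$

If the incidence graph of $Y_j$ is a forest, attach $\emptyset$ to its smallest set. Lemma 3.1 gives
$$t_j+\min_{i\in Y_j}|A_i|\ge N(Y_j)+\tau(Y_j).$$
These minima sum to at most $2\theta n/K+\log k$. At most $\log k$ pieces contain a cycle, and each has $N(Y_j)+\tau(Y_j)\le2K\log k$. Therefore
$$\sum_jt_j\ge N+|Z|-2\theta n/K-O(\log^2k),$$
and the choice of $K$ completes the proof. ∎

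THEOREM 3.3. *Assume Conjecture A. There are constants $\theta,\Delta,\varepsilon>0$ with the following property. Given $k$ sites generated by $\mathrm{Star}(\lceil\Delta k\rceil,\theta/k)$, no randomized polynomial-time algorithm finds, with probability bounded away from zero, a topology $T$ with*
$$|\ell(T)|\le(1+\varepsilon)|\ell_{MC}|.$$

PROOF. Take $d,\delta$ from the conjecture. Choose $\mu\ge\max(d,3d^2/\delta)$, and set
$$\theta=de^\mu/\mu,\qquad \Delta=\mu e^\theta/\theta.$$
Given $G\sim G(m,d/m)$, put $k=\lceil e^\mu m\rceil$ and draw a sample independently of $G$.

Let $V$ be the set of sites $x$ such that no $A_i$ equals $\{x\}$. The expected number of taxa with $A_i=\{x\}$ tends to $\Delta\theta e^{-\theta}=\mu$. By the bounded differences inequality, whp $|V|=ke^{-\mu}+o(k)=m+o(m)$.

Condition on the singleton sets. The other sets remain independent, so for each fixed $j\ge2$ the number of $j$-element sets $A_i\subseteq V$ is whp
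$$ne^{-\theta}\frac{(\theta e^{-\mu})^j}{j!}+o(m)=m\mu\frac{(d/\mu)^j}{j!}+o(m).$$
Thus the set $J$ of taxa for which $A_i$ is a pair inside $V$ has size $dm/2+o(m)$. Likewise, at most $md^2/\mu+o(m)$ sets of size three or more lie inside $V$.

Given $J$ and all sets $A_i$ with $i\notin J$, the sets with $i\in J$ are independent uniform pairs in $V$. Replace them by pairs obtained from $G$ through Lemma 2.3, and call the resulting graph on $V$ $G'$. The new sample still has the distribution of the model. Add a uniform central sequence and run the supposed algorithm.

Every cover contains $[k]\setminus V$, and its complement is independent in $G'$. Conversely, the complement of an independent set of $G'$ becomes a cover after adding one site from each larger set inside $V$. Hence
$$\tau\le k-\alpha(G')+\delta m/3+o(m).$$
If the algorithm succeeds, then (1) and Lemma 3.2 give a cover with
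$$|Z|\le\tau+\eta k+2\varepsilon\theta n+o(k).$$
Choose the constants $\eta,\varepsilon$ so that $\eta k+2\varepsilon\theta n\le\delta m/3$. Then $[k]\setminus Z$ is independent in $G'$ and has size at least $\alpha(G')-2\delta m/3-o(m)$. Deleting $o(m)$ vertices makes it an independent set of $G$ of size at least $\alpha(G)-\delta m$. This contradicts Conjecture A. ∎

The same proof applies to maximum parsimony. The parsimony score of $T$ is at least $\sum_jt_j$, and the tree used for (1) has length $N+\tau$.

### 3.2 Long sequences

Fix an integer $s\ge3$ and a constant $\gamma>0$. Let $k\ge n^C$, where $C$ is a large constant, and generate $k$ sites from $\mathrm{Star}(n,p)$ with
$$k\binom nsp^s=\gamma n.\tag{2}$$
Then $kp^s=\Theta(n^{1-s})$, and $p\le n^{-C/s}$ for large $n$. Let $P$ be the pattern distribution of this star, and $\ell_0$ its log-likelihood.

We write $a\lesssim b$ if $a\le n^cb$ for all large $n$, with $c$ depending only on $s$. Finitely many such exponents occur below, and none depends on $C$. We take $C$ so large that every quantity shown to be $\lesssim\sqrt p$ is $o(1)$.

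Identify a pattern $X$ with its smaller side, and put $\|X\|=\min(|X|,s)$. This function satisfies the triangle inequality. Define
$$\lambda_X=kP(X),\qquad \sigma_j=p^{(s+j)/2}\le p^j\quad(0\le j\le s).$$
For $|X|\le s$ we have $\lambda_X=(1+o(1))kp^{|X|}$, and so
$$1\lesssim\lambda_X,\qquad k\sigma_{|X|}\lesssim\sqrt{\lambda_X}\lesssim k\sigma_{|X|}.\tag{3}$$
Thus $\sigma_{|X|}$ is the scale of the sampling error in the frequency of $X$. Also, $\sum_{|X|>s}\lambda_X\le k(np)^{s+1}\lesssim p$.

Call the sample *regular* if:

1. no site has a pattern with $|X|>s$;
2. the sites with $|X|=s$ number at most $2\gamma n$ and have distinct patterns;
3. $\sum_{|X|\le s}(c_X-\lambda_X)^2/\lambda_X\le n^{s+1}$.

The sample is regular whp. Condition 1 follows from the preceding bound. For condition 2, there are whp $\gamma n+o(n)$ such sites, and their patterns are independent uniform $s$-sets. Condition 3 follows from Markov's inequality, since each term has mean at most 1.

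Let $H$ be the hypergraph on $[n]$ formed by the observed patterns of size $s$. Define
$$D_X(y)=c_X\log(c_X/y)-c_X+y,\qquad w_X=D_X(\lambda_X).$$
For a weighted tree $W$, put $y_X=kP_W(X)$. Since $\sum y_X=\sum\lambda_X=k$,
$$\ell(W)-\ell_0=\sum_X\big(w_X-D_X(y_X)\big).\tag{4}$$
The inequality $\log x\le x-1$ gives
$$(\sqrt{c_X}-\sqrt y)^2\le D_X(y)\le\frac{(c_X-y)^2}{y},\tag{5}$$
$$\frac{(c_X-y)(y-\lambda_X)}{y}\le w_X-D_X(y)\le\frac{(c_X-\lambda_X)(y-\lambda_X)}{\lambda_X}.\tag{6}$$

In this subsection trees have no vertices of degree two, so distinct edges have distinct splits. Put $u_e=q_e-p$ on pendant edges and $u_e=q_e$ on internal edges. Set $u_X=u_e$ if $X=X_e$, and $u_X=0$ if $X$ is not a split. The first lemma says that, at the scale of the sampling error, an edge affects only the pattern of its own split.

LEMMA 3.4. *Suppose $q_e\lesssim p^{\|X_e\|}$ for all $e$, and let $R=\max_e|u_e|/\sigma_{\|X_e\|}$. Then, for $|X|\le s$,*
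$$|P_W(X)-P(X)-u_X|\lesssim R\sqrt p\,\sigma_{|X|}.$$

PROOF. Represent the star on the topology of $W$, and change its edge probabilities to $q$ one at a time. Changing $e$ adds
$$u_e\big(P'(X+X_e)-P'(X)\big)$$
to the probability of $X$. Here $P'$ is the current distribution of the sum of the flipped splits other than $X_e$.

If this sum has norm at least $j$, where $1\le j\le s$, then some set of at most $j$ flipped edges has total norm at least $j$. By a union bound this has probability $\lesssim p^j$. Hence $P'(Y)\lesssim p^{\|Y\|}$ for all $Y$, and $1-P'(\emptyset)\lesssim p$.

Since $\|X_e\|\ge1$, we get $|u_e|P'(X)\lesssim R\sqrt p\,\sigma_{|X|}$. If $X_e\ne X$, the triangle inequality gives
$$|u_e|P'(X+X_e)\lesssim R\,p^{(s+\|X_e\|)/2+\|X+X_e\|}\le R\,\sigma_{|X|}\,p^{\|X+X_e\|/2}\le R\sqrt p\,\sigma_{|X|}.$$
If $X_e=X$, then $u_eP'(\emptyset)$ differs from $u_X$ by $\lesssim Rp\,\sigma_{|X|}$. Summing over the fewer than $2n$ edges proves the lemma. ∎

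LEMMA 3.5. *For a regular sample the following hold, with uniform error terms.*

(a) *Every topology $T$ satisfies $\ell(T)-\ell_0\le\sum_{e:\,|X_e|\le s}w_{X_e}+o(1)$.*

(b) *Let $\mathcal B$ be a family of disjoint sets $B$ with $2\le|B|\le s$ and $c_B>\lambda_B$. Then $\ell_{MC}-\ell_0\ge\sum_{B\in\mathcal B}w_B-o(1)$.*

PROOF. (a) It suffices to consider $W=(T,q)$ with $\ell(W)\ge\ell_0$. By (4), (5) and regularity,
$$\sum_XD_X(y_X)\le\sum_Xw_X\lesssim1.$$
By (5), $|\sqrt{y_X}-\sqrt{\lambda_X}|\lesssim1$. For $|X|>s$ we have $D_X(y_X)=y_X$. Using (3), we conclude that
$$|P_W(X)-P(X)|\lesssim\sigma_{|X|}\quad(|X|\le s),\qquad \sum_{|X|>s}P_W(X)\lesssim p^s.\tag{7}$$

In particular, $P_W(X)\lesssim p^{\|X\|}$ for all $X$, and $1-P_W(\emptyset)\lesssim p$. Two leaves separated by $e$ differ with probability at least $q_e$, so $\sum_eq_e\lesssim p$. The probability that $e$ is the only edge to flip is therefore at least $q_e/2$. Hence
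$$q_e\le2P_W(X_e)\lesssim p^{\|X_e\|},$$
and Lemma 3.4 applies.

If $|X_e|\le s$, that lemma and (7) give $|u_e|\lesssim(1+R\sqrt p)\,\sigma_{|X_e|}$. If $|X_e|>s$, then $u_e=q_e\lesssim p^s=\sigma_s$. Thus $R\le n^c+R/2$ for some $c=c(s)$, and so $R\lesssim1$.

Now let $X$ be a pattern with $|X|\le s$ that is not a split. Lemma 3.4 and (3) give $|y_X-\lambda_X|\lesssim\sqrt{p\lambda_X}$. By (6) and regularity, its term in (4) is $\lesssim\sqrt p$. All such terms together contribute at most $o(1)$. Every other term is at most $w_X$, and $\sum_{|X|>s}w_X=\sum_{|X|>s}\lambda_X=o(1)$.

(b) Start from the star, and make each $B\in\mathcal B$ a clade with stem probability
$$q_B=(c_B-\lambda_B)/k\lesssim\sigma_{|B|}.$$
Give its pendant edges probability $(p-q_B)/(1-2q_B)$, which lies in $[p-q_B,p]$. The tree is clock-like, and it satisfies the hypothesis of Lemma 3.4 with $R\lesssim1$. On pendant edges, $|u_e|\lesssim\sigma_2=\sqrt p\,\sigma_1$.

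It follows that $|y_B-c_B|\lesssim\sqrt{p\lambda_B}$ for $B\in\mathcal B$, and $|y_X-\lambda_X|\lesssim\sqrt{p\lambda_X}$ for all other $X$ with $|X|\le s$. In both cases $y_X\ge\lambda_X/2$. By (5), $D_B(y_B)\lesssim p$. By (6), the other terms of (4) with $|X|\le s$ have total absolute value $\lesssim\sqrt p$.

A pattern with $|X|>s$ requires flipped edges whose splits have total size at least $s+1$. As all splits have size at most $s$, the union bound in Lemma 3.4 gives $\sum_{|X|>s}y_X\lesssim kp^{s+1}\lesssim p$. Substituting in (4) proves (b). ∎

Let $\nu(H)$ be the size of a largest matching in $H$, and let $\nu(T)$ be the number of hyperedges of $H$ that are splits of $T$. When $n>2s$, splits of size at most $s$ are nested or disjoint. The hyperedges counted by $\nu(T)$ therefore form a matching.

THEOREM 3.6. *Whp every topology $T$ satisfies*
$$\ell(T)-\ell_0\le\left(\frac{(s-2)n+\nu(T)}{s-1}+o(n)\right)\log n,$$
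*and both $\ell_{ML}-\ell_0$ and $\ell_{MC}-\ell_0$ equal*
$$\left(\frac{(s-2)n+\nu(H)}{s-1}+o(n)\right)\log n.$$

PROOF. The total variation distance between $\mathrm{Bin}(k,\pi)$ and $\mathrm{Poisson}(k\pi)$ is at most $\pi$ (Barbour and Hall, 1984). Apply this to the number of nonconstant sites, for which $\pi\le np=o(1)$. We may then treat the counts $c_X$, $X\neq\emptyset$, as independent Poisson variables.

The Chernoff bound gives $\Pr(w_X\ge t)\le2e^{-t}$. With $\xi=1-1/\log n$, it follows that $\mathbb E\,e^{\xi w_X}\le2\log n$. For an $s$-set $X$, we have $w_X=(s-1)\log n+O(1)$ if $X\in H$, and $w_X=o(1)$ otherwise.

*Upper bound.* Condition on $H$. Let $\mathcal F$ consist of the splits of $T$ that have size less than $s$ or belong to $H$. It has at most $2n$ members, and its maximal members partition $[n]$ into blocks. Of these, $\nu=\nu(T)$ are hyperedges. The remaining $v=n-s\nu$ taxa lie in at least $v/(s-1)$ blocks.

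To specify $\mathcal F$, choose its hyperedges, one representative of each other block, and the sets of $\mathcal F$ within each block. Each of these choices has $e^{O(n)}$ options. One must also assign at most $v(s-2)/(s-1)$ taxa to representatives. For given $\nu$, there are thus at most $e^{O(n)}n^{v(s-2)/(s-1)}$ families. Each satisfies
$$\Pr\Big(\sum_{X\in\mathcal F,\ |X|<s}w_X\ge t\Big)\le(2\log n)^{2n}e^{-\xi t}.$$
Take $t=\frac{s-2}{s-1}v\log n+3n\log\log n$, and a union bound over all $\nu$ and $\mathcal F$. Whp none of these events occurs. The first assertion now follows from Lemma 3.5(a) and the identity
$$(s-1)\nu+\frac{s-2}{s-1}(n-s\nu)=\frac{(s-2)n+\nu}{s-1}.\tag{8}$$

*Lower bound.* Fix $\eta\in(0,1)$, and put $z=\sqrt{2(s-2-\eta)\log n}$. Call an $(s-1)$-set $B$ *rich* if $c_B\ge\lambda_B+z\sqrt{\lambda_B}$. Here $\lambda_B^{-1/2}\lesssim\sqrt p$. Since $w_B$ increases with $c_B$ above $\lambda_B$, Taylor expansion shows that a rich set has
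$$w_B\ge(s-2-\eta-o(1))\log n.$$

By the Berry–Esseen theorem, the probability of being rich differs from the Gaussian tail at $z$ by $O(\lambda_B^{-1/2})$. It is therefore at least $n^{-(s-2)+\eta/2}$. A fixed set of at least $\eta n$ taxa contains no rich set with probability $\exp(-\Omega(n^{1+\eta/2}))$. So whp every such set contains one.

Take a largest matching of $H$, and add disjoint rich sets until fewer than $\eta n$ taxa are uncovered. Lemma 3.5(b) and (8) give
$$\ell_{MC}-\ell_0\ge\left(\frac{(s-2)n+\nu(H)}{s-1}-\eta n-o(n)\right)\log n.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

THEOREM 3.7. *Assume Conjecture A. There are constants $s,\gamma,C,\varepsilon>0$ such that the following holds for every polynomial $k(n)\ge n^C$, with $p$ given by (2). Given $k$ sites generated by $\mathrm{Star}(n,p)$, no randomized polynomial-time algorithm finds, with probability bounded away from zero, a topology $T$ with*
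$$\ell(T)\ge\ell_{MC}-\varepsilon n\log n.$$

PROOF. Take $d,\delta$ from the conjecture, and choose
$$s\ge\max(3,12d^2/\delta),\qquad\gamma=d/s^2,\qquad\varepsilon=\delta\gamma/(3s).$$
Given $G\sim G(m,d/m)$, put $n=\lceil m/\gamma\rceil$ and draw a sample independently of $G$. Whp it has $M=m+o(m)$ sites with patterns of size $s$. We replace their patterns by $M$ independent uniform $s$-sets whose intersection graph is close to $G$. This preserves the distribution of the sample.

*Construction.* Call the elements of $[M]\times[s]$ *slots*. Lemma 2.3 supplies $r=\lfloor dm/2\rfloor$ pairs in $[M]$. Give each endpoint an independent uniform second coordinate. With probability $(s-1)/(Ms-1)$, independently for each pair, replace it by a uniform pair of slots with equal first coordinates. The expected number of replacements is $O(1)$. We now have $r$ independent uniform pairs of slots.

Scan these pairs, keeping each one that is disjoint from those already kept. Then extend the list at random until it has $\lfloor Ms/2\rfloor$ disjoint pairs. By symmetry it is a uniform ordered list of disjoint pairs.

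Independently draw a uniform map $\varphi_0$ from slots to $[n]$. Let $b$ be the number of its fibres of size two. Choose a permutation $\psi$ of the slots uniformly among those that carry the first $b$ listed pairs onto these fibres, in order. Given $\varphi_0$, the permutation $\psi$ is uniform. Hence $\varphi=\varphi_0\circ\psi$ is a uniform map.

Assign to $i\in[M]$ the set $\varphi(\{i\}\times[s])$. If it has fewer than $s$ elements, draw a fresh uniform $s$-set instead. The resulting sets are independent and uniform. The expected number of redrawn sets is $O(1)$, and whp they affect $o(m)$ intersections.

*Comparison with $G$.* Three counts are needed:

- The number of rejected pairs is at most the number of ways to choose two of the $r$ pairs that intersect. This has mean at most $4\binom r2/(Ms)=d^2m/(2s)+o(m)$.
- The mean of $b$ is $e^{-d/s}dm/2+o(m)$, which lies between $r-d^2m/(2s)-o(m)$ and $r+o(m)$.
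- The number of slot pairs in larger fibres is at most three times the number of slot triples with a common image. This has mean $3\binom{Ms}{3}/n^2=d^2m/(2s)+o(m)$.

Each of the three counting variables has variance $O(m)$. So whp the intersection graph differs from $G$ in $o(m)$ vertices and at most $2d^2m/s$ edges. Its independent sets are the matchings of $H$. In particular,
$$\nu(H)\ge\alpha(G)-2d^2m/s-o(m).$$

If the algorithm succeeds, Theorem 3.6 gives $\nu(T)\ge\nu(H)-s\varepsilon n$. Read this matching from $T$. Delete its members that are not vertices of $G$, and one endpoint of each edge of $G$ that it still contains. The result is an independent set of $G$ of size at least
$$\alpha(G)-4d^2m/s-s\varepsilon n-o(m)\ge\alpha(G)-\delta m.$$
This contradicts Conjecture A. ∎

The reduction takes time polynomial in $k$ for every $k\ge n^C$. If Conjecture A holds against algorithms running in time $2^{o(m)}$, the theorem therefore extends to all efficiently computable lengths $n^C\le k\le 2^{o(n)}$.

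### 3.3 Edges of constant length

We begin with a standard counting bound. It also shows that the order $n\log n$ in Theorem 3.7 is optimal, since an algorithm can simply return the generating tree.

LEMMA 3.8. *For data generated by any weighted tree $W_0$, with probability at least $1-e^{-n}$,*
$$\ell_{ML}\le\ell(W_0)+O(n\log(nk)).$$

PROOF. Round the probabilities of a binary ML tree up to multiples of $1/(2nk)$. Every labelling keeps at least a fraction $(1-1/(nk))^{2nk}\ge1/16$ of its probability. There are at most $(2n)^n(nk+1)^{2n}$ rounded trees. The likelihood ratio of each to $W_0$ has mean at most 1. Apply Markov's inequality and a union bound. ∎

DEFINITION 3.9. *An algorithm is sound with tolerance $t$ if, on every input, it either gives up or returns a tree $W$ with rational edge probabilities and $\ell(W)\ge\ell_{ML}-t$.*

An exact algorithm with a time limit is sound. The next proof follows the use of planted cliques by Berthet and Rigollet (2013), and the use of planting to rule out certification by Bandeira *et al.* (2020).

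THEOREM 3.10. *Assume Conjecture B. Fix a rational $p\in(0,1/2)$ and a polynomial $k(n)\ge n^2$. On $k$ sites generated by $\mathrm{Star}(n,p)$, no polynomial-time algorithm that is sound with tolerance $n^{1.1}$ returns a tree with probability bounded away from zero.*

PROOF. Given a graph on $m$ vertices, take the largest $n$ with $2n\lceil\sqrt n\rceil\le m$. Form $\lceil\sqrt n\rceil$ row groups and as many column groups, all disjoint and of size $n$. They define at least $n$ blocks of the adjacency matrix, each of size $n\times n$.

Put $h=\lceil n^{0.2}\rceil$ and $J=\lfloor n/(4h)\rfloor$. Take $J$ blocks, permute the rows of each independently, and place them side by side. Pad to $k$ columns with independent Bernoulli$(p)$ entries. Finally, complement each column with probability $1/2$. Let $\ell_0$ be the log-likelihood of $\mathrm{Star}(n,p)$ on these data.

If there is no planted clique, the data are a sample from this star. By Lemma 3.8, whp $\ell_{ML}\le\ell_0+O(n\log n)$.

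Suppose there is a planted clique. Whp each group contains $\Theta(n^{0.235})$ of its vertices. Before complementation, each block then contains an $h\times h$ submatrix of ones. The row sets $R_1,\dots,R_J$ of these submatrices are independent and uniform. Put
$$B_j=R_j\setminus(R_1\cup\dots\cup R_{j-1}).$$
The union has at most $n/4$ elements, so whp $|B_j|\ge h/2$ for all $j$. Whp every column also has fewer than $n/2$ ones before complementation.

Let $W$ be obtained from the star by making each $B_j$ a clade with stem probability $1/k$. Write $P$ for the pattern distribution of the star. Every pattern satisfies $P_W(X)\ge(1-1/k)^JP(X)$.

Consider one of the $Jh$ columns of the submatrices, lying in block $j$ and having $a$ ones. Its pattern has $P(X)\le2p^a(1-p)^{n-a}$. In $W$ it can be produced by flipping the stem of $B_j$ and $a-|B_j|$ pendant edges. Hence
$$\frac{P_W(X)}{P(X)}\ge\frac{(1-1/k)^J}{2k}\left(\frac{1-p}{p}\right)^{h/2}.$$
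Summing logarithms over all columns gives
$$\ell(W)-\ell_0\ge Jh\left(\frac h2\log\frac{1-p}p-\log(2k)\right)-O(J)=\Omega(n^{1.2}).$$

Run the supposed algorithm. Answer 'no clique' exactly when it returns a tree with log-likelihood at most $\ell_0+n^{1.1}$, which can be checked efficiently (Felsenstein, 1981). Without a clique, this happens with probability bounded away from zero. With a clique, soundness makes its probability $o(1)$. This contradicts Conjecture B. ∎

## 4 DISCUSSION AND CONCLUSION

Under Conjecture A, the possibility raised by Chor and Tuller (2005b) does occur: ML is hard on data induced by a tree. The hardness needs neither a wrong model nor an unknown tree. It comes from fitting the noise around a large unresolved vertex. For short sequences that task is a covering problem, and for long sequences it is a packing problem.

The generating tree need not be an exact star. Changing edge probabilities by a total of $o(1/k)$ changes the distribution of the sample by $o(1)$. Theorems 3.3, 3.7 and 3.10 therefore hold for clock-like binary trees of any shape whose internal edges are sufficiently short, with lengths inverse polynomial in $n$. Such trees lie outside the class treated by Roch and Sly (2017), and show that their algorithmic conclusion cannot extend to all trees.

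Several questions remain. Our constants $\varepsilon$ are very small, and we have not tried to improve them. In Theorem 3.7 the edges shorten as the sequences grow. For a known star with constant edges, we rule out sound algorithms but not arbitrary heuristics. It would also be useful to know how long the internal edges of a radiation must be before ML becomes tractable. Finally, we do not know whether the generating tree itself can encode a worst-case instance, which would give NP-hardness under randomized reductions.

## REFERENCES

- Bandeira,A.S., Kunisky,D. and Wein,A.S. (2020) Computational hardness of certifying bounds on constrained PCA problems. In *Proceedings of ITCS 2020*.
- Barbour,A.D. and Hall,P. (1984) On the rate of Poisson convergence. *Math. Proc. Camb. Phil. Soc.*, **95**, 473–480.
- Berthet,Q. and Rigollet,P. (2013) Complexity theoretic lower bounds for sparse principal component detection. In *Proceedings of COLT 2013*.
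- Brennan,M., Bresler,G. and Huleihel,W. (2018) Reducibility and computational lower bounds for problems with planted sparse structure. In *Proceedings of COLT 2018*.
- Choo,D., Dagan,Y., Daskalakis,C. and Kandiros,A.V. (2022) Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
- Chor,B. and Tuller,T. (2005a) Maximum likelihood of evolutionary trees is hard. In *Proceedings of RECOMB 2005*.
- Chor,B. and Tuller,T. (2005b) Maximum likelihood of evolutionary trees: hardness and approximation. *Bioinformatics*, **21** (Suppl. 1), i97–i106.
- Cryan,M., Goldberg,L.A. and Goldberg,P.W. (2001) Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, **31**, 375–397.
- Day,W., Johnson,D. and Sankoff,D. (1986) The computational complexity of inferring rooted phylogenies by parsimony. *Math. Biosci.*, **81**, 33–42.
- Felsenstein,J. (1981) Evolutionary trees from DNA sequences: a maximum likelihood approach. *J. Mol. Evol.*, **17**, 368–376.
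- Foroughmand-Araabi,M.-H. and Goliaei,S. (2026) Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.
- Frieze,A.M. (1990) On the independence number of random graphs. *Discrete Math.*, **81**, 171–175.
- Gamarnik,D. and Sudan,M. (2017) Limits of local algorithms over sparse random graphs. *Ann. Probab.*, **45**, 2353–2376.
- Huang,B. and Sellke,M. (2025) Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
- Karp,R.M. (1976) The probabilistic analysis of some combinatorial search algorithms. In Traub,J.F. (ed.), *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, NY, pp. 1–19.
- Mossel,E. and Roch,S. (2006) Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, **16**, 583–614.
- Rahman,M. and Virág,B. (2017) Local algorithms for independent sets are half-optimal. *Ann. Probab.*, **45**, 1543–1577.
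- Roch,S. (2006) A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, **3**, 92–94.
- Roch,S. and Sly,A. (2017) Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Relat. Fields*, **169**, 3–62.
- Tuffley,C. and Steel,M. (1997) Links between maximum likelihood and maximum parsimony under a simple model of site substitution. *Bull. Math. Biol.*, **59**, 581–607.
- Wein,A.S. (2022) Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.*, **4**, 221–251.
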